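# A SHORT PROOF OF THE LIMIT LAW FOR THE PLUG-IN ESTIMATE OF A UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel and Fan (1996) studied the maximum likelihood estimate of a unimodal density with a consistent estimate of the mode plugged in. For independent observations, they showed that it has Chernoff's limit distribution, at rate $n^{-1/3}$, at every fixed point where the density has a nonzero derivative. We give a short proof under the same assumptions, without quoting the known-mode case. Estimation of the mode is handled by one inequality and the law of large numbers. The rest uses Kolmogorov's inequality for martingales and Donsker's theorem for the Poisson process. We also show that, at such a point, the plug-in and known-mode estimates are equal with probability tending to one.

*Key words and phrases:* Chernoff's distribution, Grenander estimator, martingales, plug-in methods, switch relation, unimodal densities.

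## 1. Introduction

A shape restriction can take the place of a smoothing parameter in density estimation. If a density is unimodal and its mode is given, maximum likelihood produces an estimate that requires no tuning. In practice the mode has to be estimated as well, and one would like to know what this costs. Theorem 1 of Bickel and Fan (1996) says that it costs nothing in the limit, at a fixed point $x$ where the density has a nonzero derivative, provided only that the mode estimate is consistent. Our purpose is to prove that theorem from textbook probability. We outline the argument first and then describe its sources.

Let $F_n$ be the empirical distribution function, and suppose that $x$ lies to the right of the mode. The estimate at $x$ is compared with a level $r$ by asking on which side of $x$ the function $F_n(y)-ry$ is largest. The estimated mode is merely the left end of the range of $y$. For $r$ near the true density at $x$, points near the mode lose to $x$ by a fixed margin, so it does not matter where the range ends. One second moment bound excludes all other points outside a window of width of order $n^{-1/3}$. Inside the window, the data can be replaced by a Poisson process.

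The estimate with known mode goes back to Grenander (1956). Prakasa Rao (1969) found its limit distribution, which had appeared in Chernoff (1964). The passage from slopes to locations of maxima, now called the switch relation, is due to Groeneboom (1985), and we follow his general plan. A standard modern proof is Example 3.2.14 of van der Vaart and Wellner (1996); Durot and Lopuhaä (2018) survey the subject. The martingale in our Lemma 2 was used to localize the maximum by Groeneboom, Hooghiemstra and Lopuhaä (1999), who obtained exponential bounds. The comparison of two one-sided extrema and the bounding of the drift by a chord both appear in Cator (2008). Randomizing the sample size is the device of Kac (1949). For an unknown mode, Wegman (1970) showed that his estimate with a modal interval eventually agrees with the known-mode estimate on certain regions, and our Theorem 2 is a plug-in analogue. Birgé (1997) made a comparison in $L_1$ risk for a particular estimate. What we add is the treatment of an arbitrary consistent mode estimate, and an arrangement of these tools that makes the whole proof short.

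## 2. Problems and Main Results

Let $X_1,\ldots,X_n$ be i.i.d. with distribution function $F$ and density $f$. We assume that $f$ is nondecreasing on $(-\infty,m_0)$ and nonincreasing on $(m_0,\infty)$. For a trial mode $m$, define $\hat f_n(x;m)$ as follows.

- If $x>m$, it is the left derivative at $x$ of the least concave majorant of $F_n$ on $[m,\infty)$.
- If $x<m$, it is the right derivative at $x$ of the greatest convex minorant of $F_n$ on $(-\infty,m]$.

The value at $x=m$ plays no role. Let $W$ be a standard two-sided Brownian motion with $W(0)=0$. Almost surely, $W(u)-u^2$ attains its maximum over the real line at exactly one point (Kim and Pollard (1990), Lemma 2.6). We call this point $Z$.

**Theorem 1** (Bickel and Fan (1996)). *Suppose that $\hat m\to m_0$ in probability, and that $f$ is differentiable at the fixed point $x$ with $f'(x)\ne0$. Then*

$$n^{1/3}\left|\tfrac12 f(x)f'(x)\right|^{-1/3}\left(\hat f_n(x;\hat m)-f(x)\right)\xrightarrow{\mathcal L}2Z. \tag{2.1}$$

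**Remark 1.** The estimate $\hat m$ may depend on the data in any way and converge at any rate. The density may be unbounded, its support may be unbounded, and it need not be differentiable except at $x$.

The inequality that handles the mode also gives an exact comparison.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$P\{\hat f_n(x;\hat m)=\hat f_n(x;m_0)\}\to1.$$

**Remark 2.** Theorem 2 is not used in our proof of Theorem 1. Its own proof needs only Lemma 1, the Glivenko–Cantelli theorem and the consistency of $\hat f_n(x;m_0)$. A reader willing to quote the known-mode limit law, as Bickel and Fan do, can therefore obtain Theorem 1 from that one paragraph.

## 3. Discussion

We compare the proof with earlier ones, part by part.

**The Estimated Mode.** Bickel and Fan bracket the plug-in estimate between those with modes $m_0\pm\varepsilon$. One of these fits a monotone density to data whose density need not be monotone. To analyze it, they use a Kullback–Leibler projection computed in Bickel and Fan (1990), together with an adaptation of Groeneboom's argument that is not written out. (See Jankowski (2014) on such misspecified fits.) Here the bracketing, the projection and the misspecified limit theorem are all replaced by inequality (4.3).

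**The Limit Law.** Groeneboom (1985) uses the Hungarian strong approximation. Van der Vaart and Wellner (1996) use a consistency argument, entropy-based maximal inequalities, a rate theorem proved by peeling, and the argmax continuous mapping theorem. None of these is needed below. Kolmogorov's inequality, applied once on each side of $x$, covers all distances at the same time. The only functional passed to the limit is a difference of two suprema over compact intervals. We also need no analysis of ties in the sample, and no continuity of the distribution function of $Z$.

**Scope.** Like the original theorem, our results are pointwise. They say nothing at the mode or where $f'(x)=0$. Our tail bound suffices for convergence in law, but it is much weaker than the exponential bounds available under stronger assumptions.

## 4. Proofs

We rely on two classical results.

**(K)** *Kolmogorov's inequality.* If $M_1,\ldots,M_k$ is a square integrable martingale with mean one, then $P\{\max_j|M_j-1|>\eta\}\le \operatorname{Var}(M_k)/\eta^2$.

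**(D)** *Donsker's theorem for the Poisson process* (Billingsley (1999), Section 14, applied on each half-line). Let $\Pi$ be a two-sided Poisson process of unit rate with $\Pi(0)=0$. As $\lambda\to\infty$, the process $W_\lambda(v)=\lambda^{-1/2}\{\Pi(\lambda v)-\lambda v\}$ converges in law to $W$, uniformly on compact intervals.

For $r>0$, put $H_r(y)=F_n(y)-ry$. This function is upper semicontinuous and tends to $-\infty$ as $y\to\infty$, so it attains its maximum on every $[m,\infty)$.

**Lemma 1.** *Let $m<x$, and let $\tau$ be any maximizer of $H_r$ on $[m,\infty)$. If $\tau<x$, then $\hat f_n(x;m)\le r$. If $\tau\ge x$, then $\hat f_n(x;m)\ge r$.*

**Proof.** The line of slope $r$ through $(\tau,F_n(\tau))$ lies above $F_n$ on $[m,\infty)$. Hence it lies above the least concave majorant $G$ and touches it at $\tau$. The concave function $G(y)-ry$ is thus nondecreasing up to $\tau$ and nonincreasing afterwards. ∎

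**Lemma 2.** *Suppose that $p=|F(z)-F(x)|>0$. Let $J$ be the closed half-line with endpoint $z$ that does not contain $x$, and put*

$$\rho_n(y)=\frac{F_n(y)-F_n(x)}{F(y)-F(x)}.$$

*Then $P\{\sup_{y\in J}|\rho_n(y)-1|>\eta\}\le 1/(np\eta^2)$ for every $\eta>0$.*

**Proof.** Let $I_y$ be the interval $(x,y]$ or $(y,x]$, and let $p_y$ be its probability. As $y$ moves through $J$ towards $z$, these intervals shrink. An observation outside $I_y$ stays outside. One inside $I_y$ remains in a later interval $I_{y'}$ with conditional probability $p_{y'}/p_y$. So the processes $1\{X_i\in I_y\}/p_y$ are independent martingales with mean one. Their average $\rho_n(y)$ is then a martingale, and its last value has variance $(1-p)/(np)$. Apply (K) to finite subsets of $J$ containing $z$, and use the right continuity of $\rho_n$. ∎

**Proof of Theorem 1.** Since $f'(x)\neq0$, we have $x\ne m_0$ and $f(x)>0$. By reflection, we may assume that $x>m_0$. (Reflection changes $F_n$ at its jumps, but this does not affect the convex minorant in the interior of its domain.) Put $a=f(x)>0$ and $b=-f'(x)/2>0$. Integrating the expansion of $f$ at $x$ gives

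$$F(x+s)-F(x)=as-bs^2+o(s^2),\qquad s\to0. \tag{4.1}$$

Also, $f\ge a$ on $(m_0,x)$, with strict inequality near $x$, so

$$F(x)-F(m_0)>a(x-m_0). \tag{4.2}$$

Let $h=\{a/(nb^2)\}^{1/3}$ and $\lambda=nah$, so that $bh/a=\lambda^{-1/2}$. The left side of (2.1) is

$$T_n=\{\hat f_n(x;\hat m)-a\}/(bh).$$

Fix a real $t$ and a constant $K>4|t|$. Set $r=a+2tbh$ and $H=H_r$. We take $n$ so large that $r>0$ and $x-Kh>m_0$, and call $[x-Kh,x+Kh]$ the window.

*Step 1: the estimated mode.* For every $y$ with $\hat m\le y\le m_0$, if there is any, monotonicity of $F_n$ gives

$$H(x)-H(y)\ \ge\ F_n(x)-F_n(m_0)-r(x-\hat m). \tag{4.3}$$

The right side does not depend on $y$. It converges in probability to $F(x)-F(m_0)-a(x-m_0)$, which is positive by (4.2).

*Step 2: the other points outside the window.* Since $F$ is concave on $[m_0,\infty)$, its chord slopes from $x$ are bounded by those at the ends of the window. By (4.1),

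$$\frac{F(y)-F(x)}{y-x}\quad
\begin{cases}\le a-Kbh+o(h), & y\ge x+Kh,\\[2pt] \ge a+Kbh+o(h), & m_0\le y\le x-Kh,\end{cases}$$

where the $o(h)$ terms do not depend on $y$. If $H(y)\ge H(x)$, the corresponding chord slope of $F_n$ is at least $r$ in the first case and at most $r$ in the second. The ratio of the two slopes is $\rho_n(y)$. So in either case, for large $n$,

$$|\rho_n(y)-1|\ \ge\ \{K-2|t|+o(1)\}\,bh/a\ >\ \tfrac12K\lambda^{-1/2}.$$

Apply Lemma 2 with $z=x\pm Kh$, for which $np\sim K\lambda$. On each side, the probability that such a $y$ exists is at most $4/K^3+o(1)$.

Steps 1 and 2, with the consistency of $\hat m$, yield an event $A_n$ satisfying

$$\liminf P(A_n)\ge1-8/K^3, \tag{4.4}$$

on which $\hat m<x-Kh$ and every maximizer of $H$ on $[\hat m,\infty)$ lies in the window.

*Step 3: inside the window.* For $|u|\le K$, let

$$Y_n(u)=n\lambda^{-1/2}\{H(x+hu)-H(x)\}=\lambda^{-1/2}\big[n\{F_n(x+hu)-F_n(x)\}-\lambda u\big]-2tu.$$

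Extend the sample to an infinite i.i.d. sequence, and let $\nu$ be an independent Poisson variable with mean $n$. In the last expression, replace $nF_n$ by the counting function of $X_1,\ldots,X_\nu$. The expected number of points added to or removed from the window is $E|\nu-n|\,O(h)=O(n^{1/2}h)=o(\lambda^{1/2})$. Hence $Y_n$ changes by $o_P(1)$, uniformly in $u$.

The new points form a Poisson process with intensity $nf$. By (4.1),

$$v_n(u):=\frac{F(x+hu)-F(x)}{ah}=u-\lambda^{-1/2}\{u^2+o(1)\}$$

uniformly for $|u|\le K$. The modified process therefore has the law of

$$\lambda^{-1/2}\{\Pi(\lambda v_n(u))-\lambda u\}-2tu=W_\lambda(v_n(u))-u^2-2tu+o(1).$$

Since $v_n(u)\to u$ uniformly and $W$ is continuous, (D) shows that $Y_n$ converges in law, uniformly on $[-K,K]$, to $Y(u)=W(u)-u^2-2tu$. In particular,

$$D_n:=\sup_{[-K,0]}Y_n-\sup_{[0,K]}Y_n\ \xrightarrow{\mathcal L}\ D:=\sup_{[-K,0]}Y-\sup_{[0,K]}Y. \tag{4.5}$$

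*Step 4: conclusion.* On $A_n$, Lemma 1 shows that $D_n>0$ implies $T_n\le2t$, and that $D_n<0$ implies $T_n\ge2t$.

Now $Y(u)=W(u)-(u+t)^2+t^2$, and $W(\cdot-t)-W(-t)$ is again a standard two-sided Brownian motion. So $Y$ has a unique maximizer $V$ on the real line, and $V$ is distributed as $Z-t$. Thus $D>0$ when $-K\le V<0$, and $D<0$ when $0<V\le K$. By (4.4) and (4.5),

$$\liminf P\{T_n\le 2t\}\ \ge\ P\{D>0\}-8/K^3\ \ge\ P\{-K\le Z-t<0\}-8/K^3.$$

Letting $K\to\infty$, and arguing in the same way with $D<0$, we obtain for every $t$

$$\liminf P\{T_n\le2t\}\ge P\{Z<t\},\qquad \liminf P\{T_n\ge2t\}\ge P\{Z>t\}.$$

The second inequality, applied at $t'>t$ with $t'\downarrow t$, gives $\limsup P\{T_n\le2t\}\le P\{Z\le t\}$. Hence $P\{T_n\le2t\}\to P\{Z\le t\}$ whenever $P\{Z=t\}=0$, which is (2.1). ∎

**Proof of Theorem 2.** Again take $x>m_0$. By (4.2), we can fix $s>a$ with $F(x)-F(m_0)>s(x-m_0)$. Let $m'=\min(\hat m,m_0)$ and $m''=\max(\hat m,m_0)$. With probability tending to one, $m''<x$, and then for all $y\in[m',m'']$ and all $r\in(0,s]$,

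$$H_r(x)-H_r(y)\ \ge\ F_n(x)-F_n(m'')-s(x-m').$$

By the Glivenko–Cantelli theorem, the right side has a positive limit in probability. When it is positive, each of these $H_r$ has the same maximizers on $[\hat m,\infty)$ as on $[m_0,\infty)$. By Lemma 1, no $r\in(0,s]$ then lies strictly between $\hat f_n(x;\hat m)$ and $\hat f_n(x;m_0)$. Both estimates are nonnegative, so they must be equal if $\hat f_n(x;m_0)<s$. This last event has probability tending to one, by Theorem 1 with $\hat m=m_0$. ∎
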